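\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\Lw}{L^{\mathrm{wrap}}}

\title{Unique Relative Prime Factorization without Finite Direct Presentation:\\
A Thirteen-Element Witness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L$ be a language and $h$ a morphism into a finite monoid, and refine the syntactic congruence of $L$ by the kernel of $h$. Kuriyama proved that the classes of this congruence can factor uniquely into primes while the valid productions between the primes are infinite in number, even when $L=\{a,b\}^+$. Thus unique factorization does not imply the finite relative presentation property (FRP). That proof rests on an exhaustive computation in a monoid with $36$ elements.

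We give a short proof by hand. Our monoid has $13$ elements and five primes, and its infinite valid family is
\[
  [bab]\to[b][aba]^m[b]\qquad(m\ge1).
\]
Unique factorization follows by counting the letters $b$ and the runs of $b$ in a word. We also reprove the nonregular form of the separation, for the same language $\{c^nwd^n:n\ge0,\ w\in\{a,b\}^+\}$, with ten primes in place of $52$. The example answers Kuriyama's question whether a witness with fewer than $36$ elements exists.
\end{abstract}

\section{Introduction}

A congruence class of words is prime when it is not the setwise product of two non-unit classes. Clark~\cite{Clark2013} used prime syntactic classes as the nonterminals of a canonical grammar. Its branching rules are the valid productions: a prime rewrites to a sequence of primes whose product it contains, provided that no proper block of two or more terms already multiplies into a prime. For a substitutable language with finitely many primes, factorization into primes is unique and the valid productions are finite in number.

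Kuriyama~\cite{Kuriyama2026} carried these notions over to the syntactic congruence refined by a finite observer. The main result of that paper is that unique factorization (UF) then no longer guarantees a finite list of valid productions (FRP). Its examples still have regular sets of valid right-hand sides (FSRP), so
\[
  \mathrm{UF}\not\Rightarrow\mathrm{FRP}
  \qquad\text{and}\qquad
  \mathrm{FSRP}\not\Rightarrow\mathrm{FRP}.
\]
The witness is a $36$-element quotient of a $64$-element transformation monoid. A program finds its primes and tests $222$ candidate factorizations.

We replace it by a witness whose classes are defined by their factorizations. Let $A=a^+$, and let $X$ be the set of words over $\{a,b\}$ that begin and end with $b$ and contain an $a$. The words with at least two runs of $b$ fall into four classes according to their first and last letters:
\[
  X,\qquad AX,\qquad XA,\qquad AXA.
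\]
The last three are visibly composite. Now consider the sequence $b,aba,\ldots,aba,b$. Its product lies in $X$, whereas every proper block of two or more terms has an $a$ at one end and lies in a composite class. It remains to make the class of $aba$ prime. We do this by identifying $aba$ with $abba$, while keeping $ab$ apart from $abb$ and $ba$ apart from $bba$.

\paragraph{Main contributions.}
We prove both parts of the separation from the definitions.
\begin{enumerate}[leftmargin=2.2em]
\item For $L=\{a,b\}^+$ there is an observer with $13$ elements such that the pair is unit-separated and substitutable, has a finite relative quotient, satisfies UF and FSRP, and has infinitely many valid productions with under-saturated tails (Corollary~\ref{cor:main}).
\item For the nonregular context-free language $\Lw=\{c^nwd^n:n\ge0,\ w\in\{a,b\}^+\}$, a finite extension of that observer gives the same properties with an infinite relative quotient and ten primes (Theorem~\ref{thm:wrap}).
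\end{enumerate}
As with the earlier witness, every proper quotient of our monoid has FRP. The separation does not use this fact, and we prove it in Appendix~\ref{app:minimal}.

\section{Related work and positioning}

Substitutable languages were introduced by Clark and Eyraud~\cite{ClarkEyraud2007}, and primes and valid productions by Clark~\cite{Clark2013}. Substitutability relative to a finite monoid is due to Kuriyama~\cite{KuriyamaFixedH}. The relative notions used below all come from~\cite{Kuriyama2026}. The separations we reprove are Corollary~12.3 and Theorem~13.4 there, and we know of no other proof of them. We change the witness, and do not recheck the counts and rule lists specific to the $36$-element monoid.

\begin{center}
\small
\begin{tabular}{lll}
\toprule
 & Kuriyama~\cite{Kuriyama2026} & This paper\\
\midrule
language & $\{a,b\}^+$ & $\{a,b\}^+$\\
order of the observer & $36$ & $13$\\
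relative primes & $15$ & $5$\\
valid family & $[ab]\to[a][baaa]^m[b]$, $m\ge0$ & $[bab]\to[b][aba]^m[b]$, $m\ge1$\\
proof of UF & $222$ candidates, by computer & three cases, by hand\\
relative primes for $\Lw$ & $52$ & $10$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Borrowed ideas.}
Three elementary devices are taken from~\cite{Kuriyama2026} and justified again where we use them. They are cutting a shortest word (Lemma~4.2 there), forcing a factor by means of an unbounded count (Theorem~8.2), and viewing valid words as factor-minimal correct words (Section~10). The language $\Lw$ and the idea of recording which wrapper letters occur are also from that paper. What is new is the $13$-element congruence, together with a lift that forgets the type of the middle word once a wrapper letter is present.

\section{Relative classes, primes, and valid productions}

Let $L\subseteq\Gamma^*$, and let $h:\Gamma^*\to M$ be a morphism into a finite monoid, called the \emph{observer}. Put $\D_L(x):=\{(u,v):uxv\in L\}$.

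\begin{definition}[Relative classes]
Words $x,y$ lie in the same \emph{relative class} if $\D_L(x)=\D_L(y)$ and $h(x)=h(y)$. The class of $x$ is written $[x]$; it and its words are \emph{live} if $\D_L(x)\ne\varnothing$. The pair $(L,h)$ is \emph{unit-separated} if the unit class $[\eps]$ equals $\{\eps\}$. It is \emph{$h$-substitutable} if $h(x)=h(y)$ and $\D_L(x)\cap\D_L(y)\ne\varnothing$ together imply $\D_L(x)=\D_L(y)$.
\end{definition}

The relative classes are the classes of a congruence, so a setwise product of classes always lies in a single class.

\begin{definition}[Primes and unique factorization]
A live non-unit class is \emph{composite} if it is the setwise product of two non-unit classes, and \emph{prime} otherwise. Let $\Pcal$ be the set of primes. The pair has \emph{unique exact factorization} (UF) if each live non-unit class is the setwise product of exactly one sequence of primes.
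\end{definition}

Juxtaposition of classes means setwise product, except in productions and in words over the alphabet $\Pcal$. The setwise product of the terms of $\alpha\in\Pcal^+$ is written $\overline\alpha$.

\begin{definition}[Valid productions, FRP, and FSRP]
For $P\in\Pcal$ and $\alpha\in\Pcal^{\ge2}$, the production $P\to\alpha$ is \emph{correct} if $\overline\alpha\subseteq P$. Let $\Corr$ be the set of right-hand sides of correct productions. A correct production $P\to\alpha$ is \emph{valid} if no proper contiguous block of $\alpha$ belongs to $\Corr$; we then write $\alpha\in\Val_P$. Its \emph{tail} is $\alpha$ without the first term, and is \emph{under-saturated} if its product is not a whole class.

The pair has \emph{FRP} if $\Pcal$ and all $\Val_P$ are finite. It has \emph{FSRP} if $\Pcal$ is finite and all $\Val_P$ are regular.
\end{definition}

We shall use the following observation about nonempty languages.
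\begin{equation}\label{eq:short}
\text{Every shortest word of $K_1\cdots K_k$ has the form $w_1\cdots w_k$ with $w_t$ shortest in $K_t$.}
\end{equation}
Indeed, a piece that is not shortest could be replaced by a shorter one.

\begin{lemma}[Recognizing the primes]\label{lem:basis}
Let $(L,h)$ be unit-separated and let $\Gcal$ be a set of live non-unit classes. If each live non-unit class is the product of exactly one sequence over $\Gcal$, then $\Pcal=\Gcal$ and UF holds.
\end{lemma}

\begin{proof}
If $G\in\Gcal$ were a product of two non-unit classes, both would be live, and expanding them would give a second sequence for $G$. Conversely, a live non-unit class $K\notin\Gcal$ equals $G_1\cdots G_k$ with $k\ge2$. Let $Z$ be the non-unit class containing $G_2\cdots G_k$. Then $G_1Z$ contains $K$ and lies in a single class, so $K=G_1Z$ is composite.
\end{proof}

\begin{lemma}[Regularity of valid right-hand sides]\label{lem:regular}
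Let $\Pcal$ be finite, and let the morphism $\phi:\Pcal^*\to\Gamma^*$ send each prime to one of its words. If each prime $P$ has a regular subset $P^\circ$ containing $\phi(\Val_P)$, then FSRP holds. In particular, FSRP holds if all primes are regular.
\end{lemma}

\begin{proof}
The sets $R_P:=\phi^{-1}(P^\circ)\cap\Pcal^{\ge2}$ and $R:=\bigcup_PR_P$ are regular. We have $\Val_P\subseteq R_P$, and $P\to\alpha$ is correct for every $\alpha\in R_P$. A shortest block of a word that lies in $\Corr$ is a valid right-hand side, and so lies in $R$. Hence a word has a proper block in $\Corr$ exactly when it has one in $R$. Therefore
$\Val_P=R_P\setminus(\Pcal^+R\Pcal^*\cup\Pcal^*R\Pcal^+)$, which is regular.
\end{proof}

\section{Unique factorization without FRP: a 13-element witness}
\label{sec:13}

Let $\Sigma=\{a,b\}$. A \emph{run} of a word is a maximal nonempty block of consecutive letters $b$. Put
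\[
  A:=a^+,\qquad B:=\{b\},\qquad C:=bb^+,\qquad
  Q:=a^+b^+a^+,\qquad X:=b\Sigma^*a\Sigma^*b.
\]

\begin{lemma}[Normal forms]\label{lem:classes}
The thirteen sets
\begin{equation}\label{eq:classes}
  \underbrace{\{\eps\},\ A}_{\text{no run}},\qquad
  \underbrace{B,\ AB,\ BA,\ C,\ AC,\ CA,\ Q}_{\text{one run}},\qquad
  \underbrace{X,\ AX,\ XA,\ AXA}_{\text{at least two runs}}
\end{equation}
are the classes of a congruence on $\Sigma^*$.
\end{lemma}

\begin{proof}
Sorting words by their number of runs and their first and last letters shows that the sets partition $\Sigma^*$. Appending a letter maps each set $K$ into a single set:
\[
\begin{array}{c|ccccccccc}
K & \{\eps\} & A & B & C & AB,\,AC & BA,\,CA & Q & X,\,XA & AX,\,AXA\\
\hline
Ka\subseteq & A & A & BA & CA & Q & K & Q & XA & AXA\\
Kb\subseteq & B & AB & C & C & AC & X & AX & X & AX
\end{array}
\]
Reversal of words permutes the thirteen sets, so the same holds for prepending a letter.
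\end{proof}

Let $h:\Sigma^*\to M_{13}$ be the quotient morphism, and take $L:=\Sigma^+$. All nonempty words have the same distribution, and $h$ separates them from $\eps$. So $h(x)=h(y)$ already implies $\D_L(x)=\D_L(y)$. It follows that the pair is $h$-substitutable and unit-separated, and that its relative classes are the sets~\eqref{eq:classes}. All of them are live.

\begin{theorem}[Structure of the 13-element witness]\label{thm:uf}
The primes of $(L,h)$ are $A,B,C,Q,X$, and UF holds.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:basis} with $\Gcal=\{A,B,C,Q,X\}$. Each $G\in\Gcal$ has a unique shortest word $w_G$; these are $a$, $b$, $bb$, $aba$, $bab$ respectively. Every non-unit class $K$ is listed in~\eqref{eq:classes} as $A^iPA^j$ with $P\in\Gcal$ and $i,j\in\{0,1\}$. Its shortest word is $w=a^iw_Pa^j$.

Suppose that $K=G_1\cdots G_k$ with all $G_t\in\Gcal$. Then $w=w_{G_1}\cdots w_{G_k}$ by~\eqref{eq:short}. We claim that $P$ is among the $G_t$.
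\begin{itemize}[leftmargin=2em]
\item If $P$ is $A$ or $B$, then $w\in\{a,b,ab,ba\}$, and each piece $w_{G_t}$ must be a single letter. So $P$ occurs.
\item If $P$ is $C$ or $Q$, the number of letters $b$ is unbounded on $K$, so some $G_t$ is $C$, $Q$ or $X$. Here $w\in\{bb,abb,bba,aba\}$, and the only one of $bb,aba,bab$ occurring in $w$ is $w_P$. So that $G_t$ is $P$.
\item If $P=X$, the number of runs is unbounded on $K$. Words of $A,B,C,Q$ have at most one run, so $X$ occurs.
\end{itemize}
The word $w_P$ occurs in $w$ at just one position, with $a^i$ before it and $a^j$ after it. Hence the sequence $G_1,\ldots,G_k$ is the listed one.
\end{proof}

\begin{proposition}[Infinite valid family]\label{prop:family}
For every $m\ge1$ the production
\[
  \boxed{X\to B\,Q^mB}
\]
is valid, and its tail is under-saturated.
\end{proposition}

\begin{proof}
The production is correct because $BQ^mB\subseteq X$. The products of its proper blocks of length at least two are of the forms
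\[
  BQ^j\subseteq XA\quad(j\ge1),\qquad
  Q^jB\subseteq AX\quad(j\ge1),\qquad
  Q^j\subseteq AXA\quad(j\ge2),
\]
and these three classes are composite. Finally, every word of $Q^mB$ has exactly $m+1$ runs, so $Q^mB\ne AX$.
\end{proof}

\begin{corollary}[UF--FRP separation]\label{cor:main}
The pair $(\{a,b\}^+,h)$ is unit-separated and $h$-substitutable, has thirteen relative classes and five primes, and satisfies UF and FSRP but not FRP. In particular, UF does not imply FRP even when the relative quotient is finite.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:uf} gives UF, and Proposition~\ref{prop:family} refutes FRP. The five primes are regular, so Lemma~\ref{lem:regular} gives FSRP.
\end{proof}

\section{The nonregular FSRP--FRP separation}
\label{sec:wrap}

Let $\Gamma=\{a,b,c,d\}$ and
\[
  \Lw:=\{c^nwd^n:n\ge0,\ w\in\Sigma^+\}.
\]
Divide $\Gamma$ into the three sorts $\{c\}$, $\Sigma$, $\{d\}$, and let $\chi(x)$ be the set of sorts occurring in $x$. Call $x$ and $y$ equivalent if
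\[
  x,y\in\Sigma^*\ \text{and}\ h(x)=h(y),
  \qquad\text{or}\qquad
  x,y\notin\Sigma^*\ \text{and}\ \chi(x)=\chi(y).
\]
Equivalent words have the same value of $\chi$, we have $\chi(xy)=\chi(x)\cup\chi(y)$, and the words outside $\Sigma^*$ form an ideal. So this is a congruence, with $13+6=19$ classes. Its quotient morphism $g$ extends $h$. Put
\[
  P_c:=\{c\},\quad P_d:=\{d\},\quad U:=c\Sigma^+,\quad V:=\Sigma^+d,\quad
  W:=\{c^nwd^n:n\ge1,\ w\in\Sigma^+\}.
\]

\begin{lemma}[Wrapped normal forms]\label{lem:wrap-classes}
The pair $(\Lw,g)$ is unit-separated and $g$-substitutable. Its live classes are the sets~\eqref{eq:classes} together with
\[
  P_c^{\,i+1},\quad P_c^{\,i}U,\quad P_c^{\,i}W,\qquad
  P_d^{\,i+1},\quad VP_d^{\,i},\quad WP_d^{\,i}\qquad(i\ge0).
\]
\end{lemma}

\begin{proof}
Let $\delta(x):=|x|_c-|x|_d$, so that $\Lw=c^*\Sigma^+d^*\cap\delta^{-1}(0)$. The live words are those of $c^*\cup d^*\cup c^*\Sigma^+d^*$. In a live word $x$ the sorts appear in the order $c,\Sigma,d$. Hence whether $uxv\in c^*\Sigma^+d^*$ depends only on $u$, $v$ and $\chi(x)$, and the distribution of $x$ is determined by $\chi(x)$ and $\delta(x)$.

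Conversely, two words with a common accepting context are live and have the same $\delta$. Since $g$ determines $\chi$, the pair is $g$-substitutable, and two live words lie in the same class exactly when they agree in $g$ and $\delta$. Sorting the live words by these two values gives the list, in which $\{\eps\}$ is a class.
\end{proof}

\begin{theorem}[Separation with an infinite quotient]\label{thm:wrap}
The language $\Lw$ is context-free and nonregular. The unit-separated, $g$-substitutable pair $(\Lw,g)$ has an infinite relative quotient and exactly ten primes,
\[
  A,\ B,\ C,\ Q,\ X,\ P_c,\ P_d,\ U,\ V,\ W.
\]
It satisfies UF and FSRP. It has infinitely many valid productions with under-saturated tails, and so fails FRP.
\end{theorem}

\begin{proof}
The rules $S\to cSd\mid T$ and $T\to aT\mid bT\mid a\mid b$ generate $\Lw$. The words $c^i$ have pairwise distinct distributions, so the language is nonregular and the quotient is infinite.

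\emph{Primes and UF.} We apply Lemma~\ref{lem:basis} to the set $\Gcal$ of the ten listed classes. A product equal to a class inside $\Sigma^+$ uses only $A,B,C,Q,X$, so it is unique by Theorem~\ref{thm:uf}. By the symmetry that reverses words and exchanges $c$ with $d$, it remains to treat $K=P_c^{\,i}P$ with $P\in\{P_c,U,W\}$. Every sequence over $\Gcal$ with product $K$ contains $P$, for the following reasons.
\begin{itemize}[leftmargin=2em]
\item $P_c$ is the only member of $\Gcal$ that meets $c^+$.
\item $P_c^{\,i}U$ has two shortest words, and $U$ is the only member of $\Gcal$ that avoids the letter $d$ and has more than one shortest word.
\item $W$ is the only member of $\Gcal$ on which the number of letters $c$ is unbounded.
\end{itemize}
Apply~\eqref{eq:short} to the shortest word $c^i\,c$, $c^i\,ca$ or $c^i\,cad$ of $K$. The piece belonging to $P$ must be $c$, $ca$ or $cad$ respectively. The other $i$ letters are all $c$, so they come from $i$ copies of $P_c$. The sequence is therefore the listed one.

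\emph{FSRP.} Let $\phi$ send $U,V,W$ to $ca,ad,cad$ and every other prime to its shortest word. All primes except $W$ are regular. Let $\alpha\in\Val_W$ and write $\phi(\alpha)=c^nwd^n$. A letter $c$ followed by another $c$ can come only from $P_c$, and a letter $d$ preceded by another $d$ only from $P_d$. Hence $\alpha=P_c^{\,n-1}\beta P_d^{\,n-1}$ with $\phi(\beta)=cwd$. If $n\ge3$, then $P_c\beta P_d$ is a proper block whose product lies in $W$, contrary to validity. So Lemma~\ref{lem:regular} applies with $W^\circ=c\Sigma^+d\cup c^2\Sigma^+d^2$ and $P^\circ=P$ for the other primes.

\emph{Failure of FRP.} The classes and primes inside $\Sigma^+$ are those of Section~\ref{sec:13}, so Proposition~\ref{prop:family} holds unchanged.
\end{proof}

The binary productions $W\to UP_d$ and $U\to P_cX$ are correct and hence valid. Thus the infinite family is reached from the nonregular prime $W$, and the two do not form separate components of the grammar.

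\section{Conclusion and an open problem}

Unique factorization and finite direct presentation are separated by a congruence of index $13$ on $\{a,b\}^*$, and the separation can be checked from a description of the classes. This answers Question~17.1 of~\cite{Kuriyama2026} in the affirmative. The appendix shows that the order cannot be lowered by passing to a quotient of $M_{13}$, but it says nothing about other monoids.

\begin{question}[Least order]
What is the least order of an observer for which a unit-separated, substitutable pair with finitely many primes has UF but not FRP? Does it depend on the size of the alphabet?
\end{question}

\appendix
\section{Minimality among quotients of the witness}
\label{app:minimal}

The following is the analogue of Proposition~12.4 of~\cite{Kuriyama2026}. Nothing above depends on it.

\begin{proposition}
If $\pi:M_{13}\to N$ is a surjective morphism that is not injective, then $(\Sigma^+,\pi\circ h)$ has FRP.
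\end{proposition}

\begin{proof}
Write $\sim$ for the relative congruence of this pair and $[u]$ for its classes. They are $\{\eps\}$ and unions of the twelve other sets in~\eqref{eq:classes}. At least two of those twelve sets are merged: even if $\pi$ identifies $1$ with some $h(u)$, $u\ne\eps$, we get $b\sim ub$. We assume that FRP fails and show that no two are merged.

The class $[a]\supseteq a^+$ is prime, since it contains a letter. So is $[bb]\supseteq bb^+$. Otherwise $[bb]=[b][b]$; then $bbb\in[b][b]$ gives $bb\sim b$, and so $b\in[b][b]$, which is absurd.

There are finitely many primes, so there is a valid right-hand side $P_1\cdots P_k$ with $k\ge16$. Choose $w_t\in P_t$. By validity and the preceding paragraph, each $w_tw_{t+1}$ contains both letters. Hence a product of six consecutive $w_t$ changes letter at least three times and has at least two runs.

For letters $x,y$, the words with at least two runs that begin with $x$ and end with $y$ lie in one class $D_{xy}$. Let $x$ and $y$ be the first and last letters of $z:=w_1\cdots w_k$, and let $x'\ne x$ and $y'\ne y$ be the opposite letters. The class $D_{xy}=[z]$ is prime. For $6\le t\le11$, validity applied to the blocks $P_t\cdots P_k$ and $P_1\cdots P_t$ shows that $w_t$ begins with $x'$ and ends with $y'$. The blocks $P_1\cdots P_6$, $P_6\cdots P_k$ and $P_6\cdots P_{11}$ then show that $D_{xy'}$, $D_{x'y}$ and $D_{x'y'}$ are composite.

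In particular, $D_{xy'}$ and $D_{x'y}$ differ from $D_{xy}$. Multiplying by $z$ on either side, we see that equivalent nonempty words have the same first letter and the same last letter. So all words of $P_6$ and $P_7$ begin with $x'$ and end with $y'$. They have at most one run, since these primes differ from $D_{x'y'}$.

The case $x'y'=bb$ is impossible, because $w_6w_7$ contains an $a$.

Suppose $x'y'=ab$, so that $P_6\subseteq a^+b^+$. The composite class $D_{xy'}=D_{bb}$ contains $bab$, so it equals $[b][ab]$ or $[ba][b]$. Neither $b$ nor $ab$ is equivalent to a word with two or more runs, since both are factors of $w_6$. Thus $babab\notin[b][ab]$, and $D_{bb}=[ba][b]$. Words of $[ba]$ end with $a$, so $babb\in[ba][b]$ forces $bb\sim b$. But then $P_6=a^+b^+=[a][b]$ is composite, a contradiction. The case $x'y'=ba$ is the mirror image.

Hence $x'y'=aa$ and $P_6,P_7\subseteq A\cup Q$. The sets $A$ and $Q$ are not merged, since $a\sim aba$ would put $ababa$ in $P_6$. Also $P_6$ and $P_7$ are not both $A$. So $Q$ is a prime class of $\sim$. A word $u$ has no run exactly when $abau\in Q$, and one run exactly when $aua\in Q$. Thus $\sim$ respects the three groups in~\eqref{eq:classes}, as well as first and last letters. The only possible merges are $B$ with $C$, $AB$ with $AC$, and $BA$ with $CA$. The first implies the other two, which give $Q=[ab][a]$ and $Q=[a][ba]$ respectively. Since $Q$ is prime, none of them occurs.
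\end{proof}

\end{document}
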